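# WORST-CASE OPTIMALITY OF INEXACT INVERSE ITERATION FOR AN ISOLATED EIGENVALUE OF A LARGE NONSYMMETRIC PENCIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $M$ be complex $n\times n$ matrices of norm at most one. Suppose that $Ax=\lambda Mx$ has exactly one eigenvalue in the unit disc, at distance at least $\gamma$ from the unit circle, and that $\sigma_{\min}(A-zM)\ge s$ on that circle. We determine the worst-case number of products with $A$, $M$ and their adjoints that a randomised algorithm needs, in exact arithmetic, to find this eigenvalue or its eigenvector. If $s\le\gamma$ are below an absolute constant and $n\ge s^{-200}$, the number is $\Theta(\gamma^{-1}s^{-1}\log n)$ for every accuracy between $1/n$ and $1/10$. It is attained by a version of inexact inverse iteration with at most two fixed shifts and a fixed number of inner steps. The lower bound holds even when $M$ is a multiple of the identity, and even for deciding whether the eigenvalue is present. Thus the multiplication of inner and outer iteration counts is forced by the problem.

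**Key words.** Inexact inverse iteration, nonsymmetric generalised eigenproblem, inner-outer iteration, matrix-vector complexity

**AMS subject classifications.** Primary 65F15. Secondary 15A22, 65F50, 68Q17.

## 1. Introduction.

Suppose that $A,M\in\mathbb C^{n\times n}$ are available only through products with vectors, and that one isolated eigenpair $(\lambda_1,x_1)$ of

$$Ax=\lambda Mx \tag{1.1}$$

is wanted. Inexact inverse iteration finds it by nesting two iterations. Each outer step calls for the solution of $(A-\sigma M)y=Mx$, and an inner iteration supplies an approximation to $y$. The total work is the product of two iteration counts. In this paper we ask whether any method can avoid that product.

Golub and Ye [10] analyse the inner-outer iteration with a fixed shift for diagonalisable problems, and Berns-Müller and Spence [3] treat variable shifts. Freitag and Spence [9] allow $M$ to be singular and replace the condition number of an eigenvector basis by the separation of $\lambda_1$ from the rest of the pencil. They obtain outer convergence rates once the shift is close to $\lambda_1$, both for inverse iteration and for a simplified form of the Jacobi-Davidson method [18]. The inner iteration is studied, for example, in [8]. These results bound the work of particular methods. They leave open whether subspace acceleration, recycling between solves, or an unrelated algorithm could do much better.

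Lower bounds valid for all randomised algorithms are known for Hermitian eigenproblems; see Simchowitz, El Alaoui and Recht [17], and also [2, 4]. For linear systems with condition number $\kappa$, Dereziński, Epperly and Meyer [7] and Shamir [16] show that order $\kappa\log(1/\varepsilon)$ products are needed. Methods that cannot use the adjoint are treated in [5, 7]. When the adjoint is available, these bounds for a single vector have the size of the degree of one polynomial, that is, of one level of iteration.

We consider pencils with $\|A\|,\|M\|\le1$ and exactly one eigenvalue $\lambda_1$ in the unit disc, and assume

$$|\lambda_1|\le1-\gamma,\qquad \min_{|z|=1}\sigma_{\min}(A-zM)\ge s .$$

Nothing else is required: $M$ may be singular and the other eigenvalues may be defective. Our main result, Theorem 5.7, holds in exact arithmetic for $s\le\gamma\le\gamma_0$ and $n\ge s^{-200}$, where $\gamma_0$ is an absolute constant. It says that, for any accuracy between $1/n$ and $1/10$, the worst-case number of products needed to compute $\lambda_1$ or $x_1$ is

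$$\Theta\Big(\underbrace{\gamma^{-1}\log n}_{\text{outer}}\ \cdot\ \underbrace{s^{-1}}_{\text{inner}}\Big). \tag{1.2}$$

A version of inexact inverse iteration attains (1.2). No block, subspace, contour integral or randomised method that sees the pencil only through products can improve on it by more than a constant factor.

The product in (1.2) is not the condition number of a single system: every matrix $A-zM$ with $|z|=1$ has condition number at most $2/s$. For $\gamma=s$ the cost is of order $s^{-2}\log n$. It falls to $O(s^{-1}\log n)$ if a good shift is supplied, or if $A$ is a known multiple of the identity, so that $x_1$ is a dominant eigenvector of $M$. It does not fall if $M$ is a multiple of the identity, so that $\lambda_1$ is an interior eigenvalue of a nonnormal matrix.

The lower bound hides $\lambda_1$ near one of about $1/\gamma$ points. Each product reveals only an amount $O(s)$ of the relevant invariant subspace of a hidden unitary matrix, and this amount has to be shared among the candidate points. We use the conditioning argument for randomly rotated matrices from [6] (see also [2, 7, 16]) and the idea of a planted vector from [17]. The construction of the pencil, and the proof that the two effects multiply, are to our knowledge new.

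Section 2 defines the problem and gives a stability estimate for sequences. Section 3 presents the algorithm and bounds its cost. The hard pencils are built in section 4 and the lower bound is proved in section 5. Section 6 treats better conditioned shifted systems, good shifts, and the detection of oscillatory instabilities.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_F$ for the Frobenius norm. Gaussian vectors are complex, and $c$, $C$ and all implied constants are absolute.

## 2. Preliminary results on the generalised eigenproblem.

Eigenvalues are counted with algebraic multiplicity.

**DEFINITION 2.1.** *Let $0<s\le\gamma<1$, and consider the $n\times n$ pencils with $\|A\|,\|M\|\le1$ and $\sigma_{\min}(A-zM)\ge s$ for $|z|=1$. Those with no eigenvalue in the unit disc form the class $\mathcal P^0_n(s)$. Those with exactly one eigenvalue $\lambda_1$ in the unit disc, and with $|\lambda_1|\le1-\gamma$, form the class $\mathcal P_n(s,\gamma)$. We write $x_1$ for a unit eigenvector belonging to $\lambda_1$.*

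The quantity $s$ is the usual measure of conditioning in spectral dichotomy [1, 12]. It also bounds from below the separation $\mathrm{sep}(z,(T_{22},S_{22}))$ of [9] for $|z|\le1$. Indeed, $(T_{22}-zS_{22})^{-1}$ is a block of the resolvent in Schur coordinates and is analytic in the disc. Since $\|(A-zM)x_1\|\le|z-\lambda_1|$, we always have $|\lambda_1|\le1-s$, so the choice $\gamma=s$ places no restriction on $\lambda_1$.

An *algorithm* knows $n$, $s$ and $\gamma$, and may use random numbers and arbitrary measurable exact computations. It learns about the pencil only by multiplying adaptively chosen vectors by $A$, $A^H$, $M$ or $M^H$. Its *cost* is the largest number of such products that it makes. It must succeed with probability at least $2/3$ on every admissible pencil. We study three problems.

- *Eigenvalue:* for a pencil in $\mathcal P_n(s,\gamma)$, find $\tilde\lambda$ with $|\tilde\lambda-\lambda_1|\le\varepsilon$.
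- *Eigenvector:* for a pencil in $\mathcal P_n(s,\gamma)$, find a unit vector $\tilde x$ with $\sin\angle(\tilde x,x_1)\le\varepsilon$.
- *Detection:* for a pencil in $\mathcal P_n(s,\gamma)\cup\mathcal P_n^0(s)$, decide which class contains it.

The next lemma is a form of the classical link between dichotomy and difference equations. It applies to a whole history of inexact inverse iteration, read backwards.

**LEMMA 2.2.** *Let $(A,M)\in\mathcal P_n(s,\gamma)$. Every square summable sequence $w=(w_j)_{j\ge0}$ in $\mathbb C^n$ satisfies*

$$\min_{\alpha\in\mathbb C}\sum_{j\ge0}\|w_j-\alpha\lambda_1^jx_1\|^2\le s^{-2}\sum_{j\ge0}\|Aw_j-Mw_{j+1}\|^2 .$$

*For $(A,M)\in\mathcal P^0_n(s)$ the same holds with $\sum_j\|w_j\|^2$ on the left.*

*Proof.* Put $(\mathcal Rw)_j=Aw_j-Mw_{j+1}$. The adjoint $\mathcal R^H$ multiplies the generating function $\sum_jy_jz^j$ by $A^H-zM^H$, so Parseval's identity gives $\|\mathcal R^Hy\|\ge s\|y\|$. Hence $\mathcal R^H$ has closed range, equal to $(\ker\mathcal R)^\perp$. For $w=\mathcal R^Hy$ we have $\|w\|^2=\langle\mathcal Rw,y\rangle\le\|\mathcal Rw\|\|w\|/s$. Therefore $\operatorname{dist}(w,\ker\mathcal R)\le\|\mathcal Rw\|/s$ for every $w$.

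In the Weierstrass form $(\operatorname{diag}(J,I),\operatorname{diag}(I,J_\infty))$ of the pencil, $\mathcal Rw=0$ splits into $w'_{j+1}=Jw'_j$ and $w''_j=J_\infty w''_{j+1}$. Since $J_\infty$ is nilpotent, $w''=0$. The sequence $J^jw'_0$ is square summable exactly when $w'_0$ lies in the invariant subspace for the eigenvalues in the disc. This identifies $\ker\mathcal R$. □

Let $\varrho(z,\lambda)=|z-\lambda|/|1-\bar\lambda z|$ be the pseudohyperbolic distance. For $|z|\le1$ and $|\lambda|<1$ it satisfies

$$|z-\lambda|\le2\varrho,\qquad 1-|z|\ge\frac{1-\varrho}{1+\varrho}\,(1-|\lambda|). \tag{2.1}$$

**COROLLARY 2.3.** *Let $|z|\le1$ and $\|x\|=1$. For a pencil in $\mathcal P_n(s,\gamma)$,*

$$\|(A-zM)x\|\ge s\max\{\sin\angle(x,x_1),\ \varrho(z,\lambda_1)\}.$$

*For a pencil in $\mathcal P_n^0(s)$, $\|(A-zM)x\|\ge s$.*

*Proof.* For $|z|=1$ this is the hypothesis. For $|z|<1$ apply Lemma 2.2 to $w_j=z^jx$. The squared cosine of the angle between $(z^jx)_j$ and $(\lambda_1^jx_1)_j$ is $|x^Hx_1|^2(1-\varrho(z,\lambda_1)^2)$. □

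In particular, a pair $(\tilde\lambda,\tilde x)$ with

$$|\tilde\lambda|<1,\qquad\|\tilde x\|=1,\qquad\|(A-\tilde\lambda M)\tilde x\|\le\varepsilon s/2, \tag{2.2}$$

where $0<\varepsilon\le1$, solves the eigenvalue and eigenvector problems. No such pair exists for a pencil in $\mathcal P^0_n(s)$.

**COROLLARY 2.4.** *Let $(A,M)$ be in either class, and let $E(z)$ be a matrix polynomial with $\|E(z)\|\le s/100$ for $|z|\le1$. Then $\det(A-zM+E(z))$ and $\det(A-zM)$ have equally many zeros in the disc. If there is one, say $\lambda'$ with null vector $x'$, then*

$$|\lambda'-\lambda_1|\le\tfrac1{50},\qquad|\lambda'|\le1-\tfrac\gamma2,\qquad\sin\angle(x',x_1)\le\tfrac1{100}.$$

*Proof.* The matrix $A-zM+tE(z)$ is nonsingular for $|z|=1$ and $0\le t\le1$, so the argument principle gives the count. The estimates follow from Corollary 2.3 and (2.1). □

## 3. Inexact inverse iteration.

We first take the shift to be zero and assume $\|A^{-1}\|\le\kappa$.

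### 3.1. The inner solver.

The analysis needs a backward error of order $s$ in each solve. When $\kappa$ is of order $1/s$, this is cheaper by a logarithmic factor than a relative residual of order $s$. We use a power of a classical residual polynomial; see, for example, [14].

**LEMMA 3.1.** *Let $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. There is a polynomial $p$, depending only on $\kappa$ and $s$, such that $P=p(A^HA)A^H$ is nonsingular and*

$$\|I-PA\|\le\tfrac19,\qquad P^{-1}=A+E,\quad\|E\|\le s/100 .$$

*Applying $P$ takes $O(\kappa\log(2+1/(\kappa s)))$ products.*

*Proof.* Let $k$ be the least odd integer with $k\ge3\kappa$, and let $\ell\ge1$ be the least integer with $9^{-\ell}\le\kappa s/200$. With the Chebyshev polynomial $T_k$, define $p$ by

$$1-t^2p(t^2)=r(t):=\big(T_k(t)/(kt)\big)^{2\ell}.$$

For $1/\kappa\le t\le1$ we have $0\le r(t)\le(3\kappa t)^{-2\ell}$. Hence $r(t)\le9^{-\ell}$ and $t\,r(t)\le9^{-\ell}/\kappa$. As $t$ runs over the singular values of $A$, those of $I-PA$ are $r(t)$ and those of $E$ are $t\,r(t)/(1-r(t))$. Fewer than $2\ell k$ products are used. □

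### 3.2. The outer iteration.

Each outer step solves $Ay=My^{(i)}$ approximately, by applying $P$ to the residual of a starting guess $\nu^{(i)}y^{(i)}$.

**ALGORITHM 3.2** (Inexact inverse iteration with a fixed inner solver).

*Input:* integers $i_1<i_2$. Draw a standard Gaussian vector $b$ and set $y^{(0)}=Pb$.

*For* $i=0,\dots,i_2-1$:

1. If $i<i_1$, set $\nu^{(i)}=0$. Otherwise let $\nu^{(i)}$ minimise $\|P(M-\nu A)y^{(i)}\|$ over $\nu\in\mathbb C$.
2. Set $t^{(i)}=P(M-\nu^{(i)}A)y^{(i)}$.
3. Set $y^{(i+1)}=\nu^{(i)}y^{(i)}+t^{(i)}$.

*Output:* $\tilde x=y^{(i_2)}/\|y^{(i_2)}\|$ and $\tilde\lambda=\tilde x^Hy^{(i_2-1)}/\|y^{(i_2)}\|$, provided $y^{(i_2)}\neq0$.

Starting the inner solve from the previous iterate goes back at least to [10, 15]. The scalar $\nu^{(i)}$ is a preconditioned, reciprocal form of the minimal residual Rayleigh quotient in [9]. The iteration is homogeneous, so we leave the iterates unnormalised.

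**THEOREM 3.3.** *Let $(A,M)\in\mathcal P_n(s,\gamma)$ with $|\lambda_1|\ge1/4$ and $\|A^{-1}\|\le\kappa$, and let $0<\varepsilon\le1$. Take*

$$i_1=\Big\lceil\frac2\gamma\log\frac{2\cdot10^4\sqrt n}{s}\Big\rceil,\qquad i_2=i_1+\Big\lceil\frac1\gamma\log\frac{12}{\varepsilon s\sqrt\gamma}\Big\rceil .$$

*With probability at least $0.98$ the output of Algorithm 3.2 satisfies (2.2). The cost is*

$$O\Big(\frac\kappa\gamma\,\log\Big(2+\frac1{\kappa s}\Big)\log\frac{2n}{\varepsilon s}\Big).$$

*Proof.* The first $i_1$ steps are exact inverse iteration for $(A+E,M)$. By Corollary 2.4 this pencil has an eigenvalue $\lambda_E$ with $|\lambda_E|\le1-\gamma/2$, and $\lambda_E\ne0$ because $A+E$ is nonsingular. If $u_E$ is a unit left eigenvector, then

$$u_E^H(A+E)y^{(i_1)}=\lambda_E^{-i_1}u_E^Hb .$$

With probability at least $0.98$ we have $|u_E^Hb|\ge1/10$ and $\|b\|\le10\sqrt n$. Since $\|A+E\|\le2$, the choice of $i_1$ then gives

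$$\|b\|\le\frac{s}{100}\,Y,\qquad Y:=\Big(\sum_{i\le i_1}\|y^{(i)}\|^2\Big)^{1/2}. \tag{3.1}$$

Now let $i\ge i_1$, and put $\mu=1/\lambda_1$ and $g^{(i)}=y^{(i+1)}-\mu y^{(i)}$. Then $g^{(i)}-t^{(i)}=(\nu^{(i)}-\mu)y^{(i)}$, and so

$$P(M-\mu A)y^{(i)}=g^{(i)}-(I-PA)(g^{(i)}-t^{(i)}).$$

By the minimising property of $\nu^{(i)}$, $\|t^{(i)}\|\le\|g^{(i)}\|+\frac19(\|g^{(i)}\|+\|t^{(i)}\|)$. Thus

$$\|t^{(i)}\|\le\tfrac54\|g^{(i)}\|. \tag{3.2}$$

Consider the sequence $w=(y^{(i_2)},y^{(i_2-1)},\dots,y^{(0)},0,0,\dots)$. Let $\alpha$ attain the minimum in Lemma 2.2 and let $e^2$ be the minimal value. The map $(w_j)\mapsto(w_j-\mu w_{j+1})$ has norm at most $5$ and annihilates $(\lambda_1^jx_1)$. Hence

$$\Big(\sum_{i_1\le i<i_2}\|g^{(i)}\|^2\Big)^{1/2}\le5e. \tag{3.3}$$

The residuals on the right of Lemma 2.2 are $Ay^{(i+1)}-My^{(i)}=-Et^{(i)}$ and $Ay^{(0)}=b-Ey^{(0)}$. For $i<i_1$ we have $t^{(i)}=y^{(i+1)}$. Using (3.1)–(3.3),

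$$se\le\|b\|+\frac s{100}Y+\frac s{100}\cdot\frac{25}4e\le\frac s{50}Y+\frac s{16}e .$$

Therefore $e\le Y/40$.

The entries of $w$ with index $j\ge i_2-i_1$ have joint norm $Y$. It follows that $Y\le|\alpha|(1-\gamma)^{i_2-i_1}\gamma^{-1/2}+e$, and so

$$\theta:=e/|\alpha|\le\gamma^{-1/2}(1-\gamma)^{i_2-i_1}\le\varepsilon s/12 .$$

Both $\|y^{(i_2)}-\alpha x_1\|$ and $\|y^{(i_2-1)}-\alpha\lambda_1x_1\|$ are at most $\theta|\alpha|$. Consequently $\sin\angle(\tilde x,x_1)\le\theta$ and $|\tilde\lambda-\lambda_1|\le2\theta/(1-\theta)\le4\theta$. The residual is at most $6\theta$, and $|\tilde\lambda|\le1-\gamma+s/3<1$. This is (2.2). Each step applies $P$ at most twice, so Lemma 3.1 gives the cost. □

### 3.3. The total cost.

We now remove the assumptions on $|\lambda_1|$ and $\|A^{-1}\|$.

**COROLLARY 3.4.** *For every pencil in $\mathcal P_n(s,\gamma)$, at most two runs of Algorithm 3.2 produce a pair satisfying (2.2) with probability at least $0.98$, at cost*

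$$O\big(\gamma^{-1}s^{-1}\log(2n/(\varepsilon s))\big).$$

*The same procedure solves the detection problem.*

*Proof.* If $|\lambda_1|\ge1/4$, Corollary 2.3 with $z=0$ shows that Theorem 3.3 applies with $\kappa=4/s$. For the other case use the shift $1/2$, in the form $(A',M')=\frac23(A-\frac12M,\ M-\frac12A)$. We have

$$A'-\zeta M'=\tfrac23(1+\zeta/2)(A-zM),\qquad z=\frac{\zeta+1/2}{1+\zeta/2}.$$

If $|\lambda_1|<1/4$, this pencil lies in $\mathcal P_n(s/3,1/3)$ and its eigenvalue in the disc has modulus between $2/7$ and $2/3$. Theorem 3.3 applies to it, and a pair satisfying (2.2) for $(A',M')$ maps to one for $(A,M)$.

Perform both runs and return a pair that passes the test (2.2). If neither passes, report that the disc contains no eigenvalue. □

**REMARK 3.5.** If $A$ is a known nonzero multiple of the identity, one may take $P=A^{-1}$ and $E=0$. The proof of Theorem 3.3 then needs neither (3.3) nor $|\lambda_1|\ge1/4$, and the cost is $O(\gamma^{-1}\log(2n/(\varepsilon s)))$.

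## 4. A family of hard pencils.

Let $N\ge50$ and $m\ge2$ be integers, and let $d$ be a multiple of $2N$ with $N,m\le d^{1/50}$. Later $N$ will be of order $1/\gamma$ and $m$ of order $1/s$. A small absolute constant $\eta$ is fixed in the proof of Proposition 4.3. The symbol $o(1)$ refers to $d\to\infty$, uniformly in all parameters other than $\eta$.

### 4.1. The construction.

Let $\mu_0$ be normalised arc length on the unit circle, and define the Poisson measure

$$d\mu(w)=\frac{1-r^2}{|1-rw|^2}\,d\mu_0(w),\qquad r=1-\frac1m .$$

Its density lies between $1/(2m)$ and $2m$. Cut the circle into $d$ arcs of $\mu$-measure $1/d$, choose a point in each, and let $\Lambda$ be the diagonal unitary matrix with these entries.

Let $\hat\Pi$ and $\hat\Pi_1$ be the spectral projectors of $\Lambda$ for the arcs

$$\Gamma=\{w:|1-w|\le\eta^3/m\},\qquad\Gamma_1=\{w:|1-w|\le\eta/m\},$$

and put $p=d^{-1}\operatorname{rank}\hat\Pi$. An arc $\{|1-w|\le t\}$ has $\mu_0$-measure between $t/\pi$ and $t/2$, and the density of $\mu$ is at least $m/4$ on $\Gamma$. For large $d$, therefore,

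$$\mu_0(\Gamma)\le\frac1m,\qquad|p-\mu(\Gamma)|\le\frac2d,\qquad p\ge\frac{\eta^3}{13},\qquad\operatorname{rank}\hat\Pi_1\le2\eta d. \tag{4.1}$$

Partition $d\times d$ matrices into $2N\times2N$ equal blocks. For $1\le j\le N$ let $D_j$ have the identity in block $(j,N+j)$ and zeros elsewhere. Then $\operatorname{tr}D_j=0$ and $\|\sum_jc_jD_j\|=\max_j|c_j|$. Let $\Omega$ be the set of $N$th roots of unity. For $\omega\in\Omega\cup\{0\}$ put

$$D(z)=\sum_{j=1}^Nz^jD_j,\qquad B_\omega=D(\omega)+D(\omega)^H,\qquad\Sigma_\omega=I+\tfrac12B_\omega .$$

For $\omega,\omega'\in\Omega$ we have

$$\|B_\omega\|=1,\qquad\operatorname{tr}B_\omega=0,\qquad\operatorname{tr}(B_\omega B_{\omega'})=d\,\delta_{\omega\omega'}. \tag{4.2}$$

Under a probability measure $\mathbb P_0$, let $U$ be a Haar distributed unitary matrix, and let $\hat u$ be an independent uniform unit vector in the range of $\hat\Pi$. Set

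$$W=U^H\Lambda U,\qquad u=U^H\hat u,\qquad\Pi_1=U^H\hat\Pi_1U .$$

The vector $u$ is uniform on the unit sphere. If $g$ is Gaussian with covariance $\Sigma_\omega$, then $g/\|g\|$ has a continuous density $f_\omega$ with respect to that uniform law. Define

$$d\mathbb P_\omega=f_\omega(u)\,d\mathbb P_0 .$$

The notation is consistent for $\omega=0$. Under $\mathbb P_\omega$ the vector $u$ has the law of $g/\|g\|$. Given $u$ and $\hat u$, the matrix $U$ is still uniform subject to $Uu=\hat u$.

Finally let $h=\eta/\sqrt m$. The pencil acts on vectors $(y,\xi_0,\dots,\xi_N)$ with blocks in $\mathbb C^d$ by

$$3(A-zM)\begin{bmatrix}y\\ \xi\end{bmatrix}=\begin{bmatrix}(I-(1-h^2)W)y-8h\xi_0\\ (\xi_j-z\xi_{j+1}-hD_jy)_{j=0}^N\end{bmatrix}, \tag{4.3}$$

where $D_0=0$ and $\xi_{N+1}=0$. For $\eta\le1/8$ we have $\|A\|,\|M\|\le1$. The matrix $M$ is fixed, and a product with $A$ or $A^H$ can be formed from one product with $W$ or $W^H$.

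### 4.2. Location of the eigenvalues.

The eigenvalues in the disc are governed by the polynomial $\psi(\zeta)=N^{-1}\sum_{j=1}^N\zeta^j$.

**LEMMA 4.1.** *The polynomial $1-2\psi$ has exactly one zero in the unit disc, and $|1-2\psi|\ge1/10$ on the unit circle. If $|\zeta|\le1$ and $|1-2\psi(\zeta)|<1/20$, then $|\zeta|\le1-1/(40N)$ and $|\zeta-1|\le5/N$.*

*Proof.* Choose $a\in(0,1)$ with $\psi(a)=1/2$. From $\psi(a)\le\int_0^1a^{Nt}dt\le1/\log(a^{-N})$ we get $a^N\ge e^{-2}$. Division gives $1-2\psi(\zeta)=(1-\zeta/a)\varphi(\zeta)$, where

$$(1-\zeta)\varphi(\zeta)=\frac2N\sum_{j=1}^Na^{N+1-j}(1-\zeta^j).$$

For $|\zeta|\le1$ the right-hand side has real part at least $2e^{-2}(1-\operatorname{Re}\psi(\zeta))$. So $\varphi$ has no zero in the open disc. On the circle $|1-\zeta/a|\ge|1-\zeta|$, whence

$$|1-2\psi|\ge\max\{2e^{-2}(1-\operatorname{Re}\psi),\ 2\operatorname{Re}\psi-1\}\ge1/10 .$$

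The last two claims follow from $|2\psi'|\le2N$ and $|\psi(\zeta)|\le2/(N|1-\zeta|)$. □

**LEMMA 4.2.** *There is a constant $C_0$, independent of $\eta$, such that for $\omega\in\Omega\cup\{0\}$, with $\mathbb P_\omega$-probability $1-o(1)$,*

$$\max_{|z|\le1}\big\|\Pi_1D(z)\Pi_1-\tfrac14\psi(\bar\omega z)uu^H\big\|\le C_0\sqrt\eta .$$

*Proof.* Write $u=g/\|g\|$ as above. The variables $g^HD_jg$ and $g^Hg$ have means $\bar\omega^jd/(4N)$ and $d$, and variances $O(d)$. By Chebyshev's inequality, with probability $1-O(Nd^{-1/5})$,

$$\max_{|z|\le1}|u^HD(z)u-\tfrac14\psi(\bar\omega z)|=O(Nd^{-2/5}).$$

It remains to bound $H(z)=\Pi_1D(z)\Pi_1-(u^HD(z)u)uu^H$. Condition on $u$ and $\hat u$. Fix $z$ on the circle and a unit vector $\hat x$ in the range of $\hat\Pi_1$. Then $x=U^H\hat x=\alpha u+\sqrt{1-|\alpha|^2}\,v$, where $\alpha$ is fixed and $v$ is a uniform unit vector in $u^\perp$. The quantity

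$$x^HH(z)x=x^HD(z)x-|\alpha|^2u^HD(z)u$$

is a 2-Lipschitz function of $v$. Its mean has modulus at most $1/(d-1)$, because $\operatorname{tr}D(z)=0$. By concentration on the sphere [19, Chapter 5], it deviates from its mean by more than $t$ with probability at most $Ce^{-cdt^2}$.

The unit sphere of the range of $\hat\Pi_1$ has a $\frac18$-net with at most $17^{4\eta d}$ points. Since the norm is at most twice the numerical radius, $\|H(z)\|$ is at most four times the maximum of $|x^HH(z)x|$ over this net. Take $t$ to be a large multiple of $\sqrt\eta$, and use a union bound over the net and over $d$ equally spaced values of $z$. The estimate $\|H'(z)\|\le2N$ extends the bound to the whole circle, and the maximum principle extends it to the disc. □

**PROPOSITION 4.3.** *There are absolute constants $\eta,c_1>0$ such that, with $s_1=c_1/(N+m)$, the following holds with $\mathbb P_\omega$-probability $1-o(1)$.*

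1. *If $\omega=0$, the pencil (4.3) lies in $\mathcal P^0_{(N+2)d}(s_1)$.*
2. *If $\omega\in\Omega$, it lies in $\mathcal P_{(N+2)d}(s_1,1/(40N))$ and $|\lambda_1-\omega|\le5/N$. If also $N\le m$, then $\sin\angle(x_1,(u,0))\le1/20$.*

*In both cases $\|A^{-1}\|\le Cm$.*

*Proof.* Let $|z|\le1$. Setting the lower block rows of (4.3) to zero gives

$$\xi_j=h\sum_{i\ge j}z^{i-j}D_iy, \tag{4.4}$$

so that $\xi_0=hD(z)y$. The Schur complement of the lower right block is therefore $(I-(1-h^2)W)\Phi(z)$, where

$$\Phi(z)=I-8FD(z),\qquad F=h^2(I-(1-h^2)W)^{-1}.$$

The lower right block has determinant one. Hence $\det(A-zM)$ is a nonzero constant multiple of $\det\Phi(z)$.

For $|w|=1$ we have $|1-(1-h^2)w|^2=h^4+(1-h^2)|1-w|^2$. It follows that

$$\|F\|\le1,\qquad\|Fu-u\|\le\eta,\qquad\|(I-\Pi_1)F\|\le2\eta .$$

Define

$$\Phi_0(z)=I-2\psi(\bar\omega z)uu^H-8\Pi_1FD(z)(I-\Pi_1).$$

As $F$ commutes with $\Pi_1$, Lemma 4.2 gives $\|\Phi-\Phi_0\|\le18\eta+8C_0\sqrt\eta$. We fix $\eta$ so that this is at most $1/400$.

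The matrix $\Phi_0$ is block triangular with respect to $\Pi_1$. Its determinant is $1-2\psi(\bar\omega z)$, and $\|\Phi_0^{-1}\|\le20\cdot9$ wherever this determinant has modulus at least $1/20$. At such points every convex combination of $\Phi_0$ and $\Phi$ has an inverse of norm at most $400$. By Lemma 4.1 these points include the unit circle. The argument principle and Lemma 4.1 now give the number and position of the eigenvalues.

Write $3(A-zM)$ as a $2\times2$ block matrix $(R_{ij})$. Summing along the bidiagonal block $R_{22}$ as in (4.4) gives

$$\|R_{22}^{-1}\|\le N+1,\qquad\|R_{22}^{-1}R_{21}\|\le h\sqrt{N+1},\qquad\|R_{12}R_{22}^{-1}\|\le8h\sqrt{N+1}.$$

For $|z|=1$, the block inversion formula bounds the inverse of $3(A-zM)$ by

$$N+1+400h^{-2}\big(1+64h^2(N+1)\big)\le C(N+m).$$

At $z=0$ we have $R_{22}=I$ and $\Phi=I$, and the same formula gives $\|A^{-1}\|\le Cm$.

Finally let $\Phi(\lambda_1)y=0$ with $\|y\|=1$. Then $y=8FD(\lambda_1)y$, so $\|(I-\Pi_1)y\|\le16\eta$. Since $\|\Phi_0(\lambda_1)y\|\le1/400$, we get

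$$\|(I-uu^H)y\|\le\tfrac1{400}+128\eta\le\tfrac1{40}.$$

If $N\le m$, then (4.4) gives $\|\xi\|\le h\sqrt{N+1}\le2\eta$. This proves the bound on the angle. □

### 4.3. Reduction to the standard eigenproblem.

The next lemma replaces $M$ by a multiple of the identity, at the price of a logarithmic increase in dimension.

**LEMMA 4.4.** *Let $(A,M)$ lie in $\mathcal P_n(s,\gamma)$ or $\mathcal P^0_n(s)$. Put $L=\lceil\log_2(100/s)\rceil$ and*

$$\mathcal C(w_0,\dots,w_{L-1})=(w_1,\dots,w_{L-1},\,Aw_0-2Mw_1).$$

*Then $(\mathcal C/3,I/6)$ lies in $\mathcal P_{Ln}(s/21,\gamma/2)$ or $\mathcal P^0_{Ln}(s/21)$, respectively. In the first case its eigenvalue in the disc is within $1/50$ of $\lambda_1$, and the corresponding unit eigenvector has $\|w_0\|\ge\sqrt3/2$ and $\sin\angle(w_0,x_1)\le1/100$.*

*Proof.* We have $\|\mathcal C\|\le\sqrt6$. With $\zeta=z/2$, the new pencil is $(\mathcal C-\zeta I)/3$. It is a companion linearisation of $A-zM-\zeta^LI$, with eigenvectors $(\zeta^jw_0)_j$. Corollary 2.4 gives the claims about eigenvalues and eigenvectors.

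Let $|z|=1$ and $(\mathcal C-\zeta I)w=f$. The first $L-1$ block rows give $w_j=\zeta^jw_0+e_j$, with $e_1=f_0$ and $\|e\|\le2\|f\|$. The last gives

$$(A-zM-\zeta^LI)w_0=f_{L-1}+2Me_1+\zeta e_{L-1}.$$

Thus $\|w_0\|\le4\|f\|/(0.99s)$ and $\|w\|\le7\|f\|/s$. □

## 5. The lower bound.

Fix a deterministic procedure that asks adaptively for at most $q\le d^{1/50}$ products with $W$ or $W^H$. We shall show that it cannot distinguish $\mathbb P_0$ from most $\mathbb P_\omega$ unless $q$ is at least of order $Nm\log d$. Sections 5.1–5.3 concern $\mathbb P_0$ only.

### 5.1. What the procedure sees.

We expose $U$ gradually, as in [6]. We build matrices $V$ and $\hat V=UV$ with orthonormal columns $v_i$ and $\hat v_i$. Both are empty at first, and a request for $W^{\pm1}y$ is processed in two steps.

- If $y\notin\operatorname{range}V$, append its normalised new component $v_i$ to $V$ and reveal $\hat v_i=Uv_i$. Put $i$ in the set $\mathsf X$ of *chosen* indices. Now $Uy$ is known.
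- If $\Lambda^{\pm1}Uy\notin\operatorname{range}\hat V$, append its normalised new component $\hat v_i$ to $\hat V$ and reveal $v_i=U^H\hat v_i$. Put $i$ in the set $\mathsf G$ of *generated* indices. Now the answer $W^{\pm1}y$ is known.

By induction and the invariance of Haar measure, the conditional law of $U$ is at each stage uniform subject to $UV=\hat V$. So, given the past, the revealed vector ($\hat v_i$ for $i\in\mathsf X$, and $v_i$ for $i\in\mathsf G$) is a uniform unit vector orthogonal to its predecessors.

In particular, we may realise the $t$th chosen vector $\hat v_i$ by orthonormalising $z_t$ against its predecessors, where $z_1,\dots,z_q$ are independent standard Gaussian vectors.

From now on $V$ and $\hat V$ are the final matrices. They have $k\le2q$ columns and determine all the answers. For $\omega\in\Omega$ put

$$K=p^{-1}\hat V^H\hat\Pi\hat V,\qquad S_\omega=V^H\Sigma_\omega V .$$

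Then $0\le K\le p^{-1}I$ and $\frac12I\le S_\omega\le\frac32I$.

**LEMMA 5.1.** *Let $\tau=d^{-2/5}$. With $\mathbb P_0$-probability $1-o(1)$ the following hold for all $\omega,\omega'\in\Omega$.*

(a) *$|K_{ij}-\delta_{ij}|\le\tau$ if $\max(i,j)\in\mathsf X$.*

(b) *$|(S_\omega)_{ij}-\delta_{ij}|\le\tau$ if $\max(i,j)\in\mathsf G$.*

(c) *$|v_i^HB_\omega B_{\omega'}v_j-\delta_{ij}\delta_{\omega\omega'}|\le\tau$ if $i,j\in\mathsf G$.*

(d) *$|d^{-1}z_t^H\varphi(\Lambda)z_{t'}-\delta_{tt'}\int\varphi\,d\mu|\le\tau$ for $t,t'\le q$, if $\varphi(w)$ is $w^j$ or $w^j1_\Gamma(w)$ with $|j|\le2q$.*

*Proof.* Let $v$ be a uniform unit vector in a subspace of codimension at most $2q$, let $v'$ be a fixed unit vector, and let $\|H\|=O(1)$. Then $v^HHv'$ has mean zero, $v^HHv$ has mean $d^{-1}\operatorname{tr}H+O(q/d)$, and both have variance $O(1/d)$. Apply this conditionally on the past, and use (4.2) and Chebyshev's inequality. Each condition in (a)–(c) fails with probability $O(d^{-1/5})$.

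The same bound holds in (d). The variance is $O(1/d)$, and $d^{-1}\operatorname{tr}\varphi(\Lambda)$ differs from $\int\varphi\,d\mu$ by at most $d^{-1}$ times the total variation of $\varphi$, which is $O(q)$. There are $O(N^2q^2+q^3)=O(d^{4/50})$ conditions in all. □

### 5.2. The inner cost.

The arc $\Gamma$ contains a fixed proportion of the eigenvalues of $W$. We show that generated vectors nevertheless have, on average, only $O(1/m)$ of their mass there. The argument uses incoming and outgoing subspaces in the manner of Lax and Phillips [11].

**LEMMA 5.2.** *Give the $\mathbb C^l$-valued Laurent polynomials the inner product of $L^2(\mu)$. Start from the space $\mathcal V$ of constants, and enlarge it at most $q$ times by adjoining $wf$ or $\bar wf$ for some $f$ in the current space. The result has an orthonormal basis consisting of $l$ constants and at most $q$ functions $g$ that satisfy $\|g(w)\|^2d\mu=d\mu_0$.*

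*Proof.* We maintain an orthogonal decomposition $\mathcal D_-\oplus\mathcal V\oplus\mathcal D_+$ of the Laurent polynomials with $w\mathcal D_+\subset\mathcal D_+$ and $\bar w\mathcal D_-\subset\mathcal D_-$. Initially $\mathcal D_+$ consists of the polynomials in $w$ divisible by $w-r$, and $\mathcal D_-$ of the polynomials in $\bar w$ divisible by $\bar w-r$. Orthogonality holds because $\int\varphi\,d\mu=\varphi(r)$ for every polynomial $\varphi$ in $w$.

Suppose that $wf\notin\mathcal V$ is adjoined, and let $g$ be its component orthogonal to $\mathcal V$. For $y\in\mathcal D_-$ we have $\langle wf,y\rangle=\langle f,\bar wy\rangle=0$, so $g\in\mathcal D_+$. For $y\in\mathcal D_+$ we have

$$\langle g,wy\rangle=\langle wf,wy\rangle=\langle f,y\rangle=0 .$$

Thus $g\perp w\mathcal D_+$. This shows that $\mathcal D_+\ominus g$ is invariant under $w$, so it can replace $\mathcal D_+$. It also shows that $g\perp w^jg$ for all $j\ge1$. All nonconstant Fourier coefficients of the real measure $\|g\|^2d\mu$ therefore vanish, and after normalising $g$ this measure is $\mu_0$. The case of $\bar wf$ is symmetric. □

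**LEMMA 5.3.** *On the event of Lemma 5.1, $\|K_{\mathsf{GX}}\|_F^2\le q/(p^2m)+o(1)$.*

*Proof.* Let $l=|\mathsf X|$. For $f=\sum_{|j|\le q}\sum_{t\le l}c_{jt}w^je_t$, where $e_t$ is the $t$th coordinate vector, define

$$Jf=d^{-1/2}\sum_{j,t}c_{jt}\Lambda^jz_t .$$

The lower bound on the density of $\mu$ gives $\sum|c_{jt}|^2\le2m\|f\|^2$. By Lemma 5.1(d), the quantities $\|Jf\|^2$ and $\|\hat\Pi Jf\|^2$ differ from $\|f\|^2$ and $\int_\Gamma\|f(w)\|^2d\mu$, respectively, by at most $6mq^2\tau\|f\|^2$.

A chosen step adjoins $Je_t$ to the range of $\hat V$, and a generated step adjoins a vector $J(w^{\pm1}f)$. Adjoining all the constants first does not change the final space. Hence $\operatorname{range}\hat V=J\mathcal V$ for a space $\mathcal V$ as in Lemma 5.2.

The image under $J$ of the basis in that lemma has Gram matrix $I+O(mq^2\tau)$. Computing the trace in this basis, and using (4.1),

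$$\operatorname{tr}(\hat V^H\hat\Pi\hat V)\le l\mu(\Gamma)+q\mu_0(\Gamma)+O(mq^3\tau)\le lp+q/m+o(1).$$

By Lemma 5.1(a), $\operatorname{tr}K_{\mathsf{XX}}=l+o(1)$. So $\operatorname{tr}K_{\mathsf{GG}}\le q/(pm)+o(1)$. Finally $K^2\le p^{-1}K$ gives $\|K_{\mathsf{GX}}\|_F^2\le p^{-1}\operatorname{tr}K_{\mathsf{GG}}$. □

### 5.3. The outer cost.

The likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_0$ will be controlled by

$$Z_\omega=(K-I)(S_\omega-I).$$

The next lemma shares the bound of Lemma 5.3 among the $N$ values of $\omega$.

**LEMMA 5.4.** *There is an absolute constant $c_2\in(0,1)$ with the following property. Let $q\le c_2Nm\log d$. On the event of Lemma 5.1, all but $(1/20+o(1))N$ values of $\omega\in\Omega$ satisfy*

$$\|(I-Z_\omega)^{-1}\|\le Cd^{1/10},\qquad\det(I-Z_\omega)=1+o(1). \tag{5.1}$$

*Proof.* Form $K'$ from $K-I$ by setting to zero the entries with $\max(i,j)\in\mathsf X$. Form $S'$ from $S_\omega-I$ by setting to zero those with $\max(i,j)\in\mathsf G$. By Lemma 5.1(a,b), each change has Frobenius norm at most $k\tau$. Since $K'_{\mathsf{XX}}=0$ and $S'_{\mathsf{GG}}=0$,

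$$Z':=K'S'=\begin{bmatrix}K'_{\mathsf{XG}}S'_{\mathsf{GX}}&0\\ *&Y_\omega\end{bmatrix},\qquad Y_\omega=K'_{\mathsf{GX}}S'_{\mathsf{XG}}, \tag{5.2}$$

where $\|Z'\|=O(1)$. A term $K'_{it}S'_{tj}$ of $(Y_\omega)_{ij}$ can be nonzero only if $j<t<i$. Hence $Y_\omega$ is strictly lower triangular.

By Lemma 5.1(c), the matrix whose columns are all the vectors $B_\omega v_j$, for $\omega\in\Omega$ and $j\in\mathsf G$, has squared norm at most $1+Nq\tau\le2$. Also $(S_\omega)_{\mathsf{XG}}=\frac12V_{\mathsf X}^HB_\omega V_{\mathsf G}$. Therefore

$$\sum_{\omega\in\Omega}\|K_{\mathsf{GX}}(S_\omega)_{\mathsf{XG}}\|_F^2\le\tfrac12\|K_{\mathsf{GX}}\|_F^2 .$$

With Lemma 5.3 this gives

$$\sum_{\omega\in\Omega}\|Y_\omega\|_F^2\le Cq/m+o(1).$$

If $c_2$ is small enough, then $\|Y_\omega\|_F^2\le\frac1{20}\log d$ for all but $(1/20+o(1))N$ values of $\omega$. Fix such a value.

We next use a simple case of Carleman's resolvent inequality. Let $x=Y_\omega x+b$, let $\sigma_i=\sum_{j\le i}|x_j|^2$, and let $\rho_i$ be the norm of row $i$ of $Y_\omega$. Strict triangularity gives $\sigma_i\le(1+2\rho_i^2)\sigma_{i-1}+2|b_i|^2$. Hence

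$$\|(I-Y_\omega)^{-1}\|^2\le2\exp(2\|Y_\omega\|_F^2)\le2d^{1/10}.$$

The upper left block of $I-Z'$ is the adjoint of $I-S'_{\mathsf{XG}}K'_{\mathsf{GX}}$. The latter has determinant $\det(I-Y_\omega)=1$ and inverse $I+S'_{\mathsf{XG}}(I-Y_\omega)^{-1}K'_{\mathsf{GX}}$. So (5.2) yields $\det(I-Z')=1$ and $\|(I-Z')^{-1}\|\le Cd^{1/10}$.

Finally $\|Z_\omega-Z'\|=O(k\tau)$ and $k^2\tau d^{1/10}=o(1)$, which gives (5.1). □

### 5.4. Comparison of the measures.

We need a local form of the fact that a few coordinates of a normalised Gaussian vector are nearly Gaussian.

**LEMMA 5.5.** *Let $\Sigma\ge0$ be $d\times d$ with $\operatorname{tr}\Sigma=d$ and $\|\Sigma\|=O(1)$. Let $V$ be a fixed matrix with $k\le2d^{1/50}$ orthonormal columns, and let $x=\Sigma^{1/2}g/\|\Sigma^{1/2}g\|$ with $g$ standard Gaussian. Then*

$$\sqrt d\,V^Hx=(V^H\Sigma V)^{1/2}\chi,$$

*where the law of $\chi$ is at least $(1-o(1))\pi^{-k}e^{-\|\chi\|^2}d\chi$ on the ball $\|\chi\|\le d^{1/8}$.*

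*Proof.* Take a polar decomposition $\Sigma^{1/2}V=R(V^H\Sigma V)^{1/2}$ with $R^HR=I$. Write $g=Rb+g'$, where $b=R^Hg$ is standard Gaussian and independent of $g'$. The identity holds with

$$\chi=t(b)\,b,\qquad t(b)=\sqrt d/\|\Sigma^{1/2}(Rb+g')\| .$$

The variable $\|\Sigma^{1/2}g'\|^2$ has mean $d-O(k)$ and variance $O(d)$. With probability $1-o(1)$, therefore, $\|\Sigma^{1/2}g'\|=\sqrt d+O(d^{1/8})$. Fix such a $g'$.

On the ball $\|b\|\le2d^{1/8}$ we have $t=1+O(d^{-3/8})$ and $\|\nabla t\|=O(d^{-1/2})$. The map $b\mapsto\chi$ fixes the origin and has real derivative $I+O(d^{-3/8})$. It is therefore injective, its image contains the ball of radius $d^{1/8}$, and its Jacobian is $1+O(kd^{-3/8})$. Also $\|b\|^2-\|\chi\|^2=O(d^{-1/8})$. A change of variables, followed by averaging over $g'$, completes the proof. □

**PROPOSITION 5.6.** *Let $q\le\min\{d^{1/50},\,c_2Nm\log d\}$. There are numbers $\Delta_\omega\ge0$ with $N^{-1}\sum_{\omega\in\Omega}\Delta_\omega\le1/20+o(1)$ such that every event $\mathcal E$ determined by the answers satisfies*

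$$\mathbb P_\omega\big(\mathcal E\text{ and }\|V^Hu\|\le d^{-1/3}\big)\ge\mathbb P_0(\mathcal E)-\Delta_\omega .$$

*Proof.* For fixed $V$ and $\|a\|<\sqrt d$, let $\bar f_\omega(a)$ be the average of $f_\omega(x)$ over the unit vectors $x$ with $\sqrt d\,V^Hx=a$.

Under $\mathbb P_0$, the vector $\hat u$ is independent of $U$. Given $V$, $\hat V$ and $\hat u$, the vector $u$ is uniform among the unit vectors with $V^Hu=\hat V^H\hat u$. Hence the probability to be estimated equals $\mathbb E_0[1_{\mathcal E}\mathcal L_\omega]$, where

$$\mathcal L_\omega=\mathbb E_{\hat u}\Big[\bar f_\omega(\sqrt d\,\hat V^H\hat u)\,1_{\{\|\hat V^H\hat u\|\le d^{-1/3}\}}\Big].$$

We take $\Delta_\omega=\mathbb E_0\max\{1-\mathcal L_\omega,0\}$. By Lemmas 5.1 and 5.4, it suffices to prove that (5.1) implies $\mathcal L_\omega\ge1-o(1)$. So fix $V$, $\hat V$ and $\omega$ satisfying (5.1), and write $S=S_\omega$.

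The function $\bar f_\omega$ is a continuous version of the ratio of two densities of $a=\sqrt d\,V^Hx$, with $V$ held fixed. In the numerator $x$ has density $f_\omega$, and Lemma 5.5 applies with $\Sigma=\Sigma_\omega$. In the denominator $x$ is uniform, and the density is

$$\frac{(d-1)!}{(d-k-1)!\,(\pi d)^k}\Big(1-\frac{\|a\|^2}d\Big)^{d-k-1}\le\pi^{-k}e^{-\|a\|^2}e^{(k+1)\|a\|^2/d}.$$

For every $\|a\|\le\frac12d^{1/8}$ we obtain

$$\bar f_\omega(a)\ge(1-o(1))\,(\det S)^{-1}\exp\big(a^H(I-S^{-1})a\big).$$

Now apply Lemma 5.5 to $\hat u$ and $\hat V$, with $\Sigma=\hat\Pi/p$. This gives $\sqrt d\,\hat V^H\hat u=K^{1/2}\chi$. For large $d$, the condition $\|\chi\|\le d^{1/9}$ implies $\|K^{1/2}\chi\|\le\frac12d^{1/8}$, and the indicator in $\mathcal L_\omega$ then equals one. Thus

$$\mathcal L_\omega\ge\frac{1-o(1)}{\pi^k\det S}\int_{\|\chi\|\le d^{1/9}}e^{-\chi^HQ\chi}\,d\chi,\qquad Q=I-K^{1/2}(I-S^{-1})K^{1/2}. \tag{5.3}$$

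From $(I-K(I-S^{-1}))S=I-Z_\omega$ we get

$$\det Q\,\det S=\det(I-Z_\omega),\qquad Q^{-1}=I+K^{1/2}(S-I)(I-Z_\omega)^{-1}K^{1/2}.$$

In particular $\|Q^{-1}\|\le Cd^{1/10}$. Replacing the Hermitian matrix $Q$ by its absolute value $|Q|$ can only decrease the integral in (5.3). Markov's inequality for a Gaussian vector with covariance $|Q|^{-1}$ then gives

$$\mathcal L_\omega\ge(1-o(1))\,\frac{1-k\|Q^{-1}\|d^{-2/9}}{|\det(I-Z_\omega)|}=1-o(1).\qquad\square$$

### 5.5. The complexity of the eigenproblem.

**THEOREM 5.7** (Optimality of inexact inverse iteration). *There are absolute constants $c,C,\gamma_0>0$ such that the following holds for*

$$0<s\le\gamma\le\gamma_0,\qquad n\ge s^{-200},\qquad 1/n\le\varepsilon\le1/10 .$$

1. *The procedure of Corollary 3.4 solves the eigenvalue, eigenvector and detection problems at cost at most $C\gamma^{-1}s^{-1}\log n$.*
2. *Every algorithm for any one of these problems has cost at least $c\gamma^{-1}s^{-1}\log n$. This remains true if it is known that $M=I/6$.*

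*Proof.* Part 1 follows from Corollary 3.4.

For part 2, let $c_3=\min\{1/80,c_1/42\}$ and take

$$N=\lfloor c_3/\gamma\rfloor,\qquad m=\lfloor c_3/s\rfloor .$$

If $\gamma_0$ is small, then $50\le N\le m$. Also $s_1/21\ge s$ and $1/(80N)\ge\gamma$.

Let $L=\lceil\log_2(100/s_1)\rceil$, and let $d$ be the largest multiple of $2N$ with $L(N+2)d\le n$. Decreasing $\gamma_0$ makes $n$ as large as we need. Since $N,m\le n^{1/200}$, we then have $d\ge n^{0.98}$ and $Nm\log d\le d^{1/50}$.

Apply the construction of Lemma 4.4 to (4.3), and add a diagonal block $(I,I/6)$ to reach dimension $n$. By Proposition 4.3, outside events of probability $o(1)$:

- under $\mathbb P_0$ the resulting pencil lies in $\mathcal P_n^0(s)$;
- under $\mathbb P_\omega$, $\omega\in\Omega$, it lies in $\mathcal P_n(s,\gamma)$, its eigenvalue satisfies $|\lambda_1-\omega|\le0.12$, and the inner product of its unit eigenvector with $(u,0,\dots,0)$ has modulus at least $0.86$.

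Suppose that an algorithm has cost at most $c_2Nm\log d-1$. For each value of its random numbers it is a deterministic procedure making at most that many products with $W$ or $W^H$. We apply Proposition 5.6, and average over the random numbers and over $\omega\in\Omega$.

*Detection.* Let $\mathcal E$ be the event that the algorithm reports no eigenvalue. Correctness requires probability at least $2/3-o(1)$ under $\mathbb P_0$, and at most $1/3+o(1)$ under each $\mathbb P_\omega$. The average difference is at most $1/20+o(1)$, a contradiction.

*Eigenvalue.* Let $\mathcal E_\omega$ be the event $|\tilde\lambda-\omega|>1/4$. A disc of radius $1/4$ contains at most $0.11N$ points of $\Omega$, so the average of $\mathbb P_0(\mathcal E_\omega)$ is at least $0.89$. The average of $\mathbb P_\omega(\mathcal E_\omega)$ is then at least $0.84-o(1)$. But $\mathcal E_\omega$ and $|\lambda_1-\omega|\le0.12$ imply $|\tilde\lambda-\lambda_1|>1/10$, again a contradiction.

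*Eigenvector.* Add one request, for the product of $W$ with the first $d$ coordinates of $\tilde x$. This puts those coordinates in the range of $V$, so a correct output implies $\|V^Hu\|\ge1/2$. By Proposition 5.6, with $\mathcal E$ the sure event, this has average probability at most $1/20+o(1)$.

In each case the cost must exceed $c_2Nm\log d-1\ge c\gamma^{-1}s^{-1}\log n$. □

**REMARK 5.8.** The difficulty is not caused by ill-conditioning of $\lambda_1$. By Corollary 2.3, the residue of $(A-zM)^{-1}$ at $\lambda_1$ has norm at most $(1-|\lambda_1|^2)/s$. For the pencil (4.3) with $N=m$ this is $O(1)$.

**REMARK 5.9.** Theorem 5.7 is a worst-case statement about access through products. The hard pencils contain a dense block, and preconditioners built from matrix entries lie outside the model. We have not optimised the constants or the exponent $200$. Some condition on $n$ is needed, since $2n$ products reveal the whole pencil.

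## 6. Further complexity results.

We first consider systems that are better conditioned at the shift than on the circle. The product law survives, up to a logarithm.

**COROLLARY 6.1.** *Let $s,\gamma,n,\varepsilon$ be as in Theorem 5.7 and let $C\le\kappa\le4/s$. Restrict the eigenvalue problem to pencils in $\mathcal P_n(s,\gamma)$ with $|\lambda_1|\ge1/4$ and $\|A^{-1}\|\le\kappa$. Its optimal cost lies between*

$$c\,\frac\kappa\gamma\log n\qquad\text{and}\qquad C\,\frac\kappa\gamma\log\Big(2+\frac1{\kappa s}\Big)\log n .$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound use (4.3) itself, padded to dimension $n$, with $N=\lfloor c_4/\gamma\rfloor$ and $m=\lfloor c_4\kappa\rfloor$. For a small constant $c_4$, and after decreasing $\gamma_0$ if necessary, Proposition 4.3 places this pencil in the restricted class with $\mathbb P_\omega$-probability $1-o(1)$. The eigenvalue argument in Theorem 5.7 did not use $N\le m$, and applies unchanged. □

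We do not know whether the extra logarithm is necessary when $\kappa s$ is small.

The theory in [9] starts from a shift close to $\lambda_1$. The next result shows that such a shift is worth the whole factor $1/\gamma$ in (1.2).

**COROLLARY 6.2.** *Let $(A,M)\in\mathcal P_n(s,\gamma)$, and let $\sigma$ be given with $|\sigma|<1$ and $|\sigma-\lambda_1|\le(1-|\sigma|)/2$. Then a pair satisfying (2.2) can be found with probability at least $0.98$ at cost $O(s^{-1}\log(2n/(\varepsilon s)))$.*

*Proof.* Put $\delta=1-|\sigma|$. If $|z-\sigma|=\delta$, then $|z-\lambda_1|\ge\delta/2$ and

$$|1-\bar\lambda_1z|\le1-|\lambda_1|^2+|z-\lambda_1|\le3\delta+|z-\lambda_1|.$$

So $\varrho(z,\lambda_1)\ge1/7$. By Corollary 2.3, the pencil $\frac12(A-\sigma M,\ \delta M)$ lies in $\mathcal P_n(s/14,1/2)$. Apply Corollary 3.4 to it and transform back. □

We end with the stability of $M\dot x+Ax=0$, where eigenvalues in the left half-plane are unstable. A real unstable eigenvalue is commonly found to be much easier to detect than the complex pair arising at a Hopf bifurcation; see [13]. In the worst case this difference cannot be removed.

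**COROLLARY 6.3.** *Let $s\le\gamma_0/2$ and let $n\ge s^{-200}$ be even. Consider real $n\times n$ pencils with $\|A\|,\|M\|\le1$ and*

$$\sigma_{\min}(A-\mathrm itM)\ge s\sqrt{1+t^2}\qquad\text{for all real }t .$$

1. *If the left half-plane is known to contain at most one eigenvalue, necessarily real, then stability can be decided at cost $O(s^{-1}\log(1/s)\log n)$.*
2. *If it is known to contain either no eigenvalue or exactly two, of the form $\lambda_1,\bar\lambda_1$, then deciding stability has cost at least $cs^{-2}\log n$.*

*Proof.* The map $z=(1+\lambda)/(1-\lambda)$ takes the left half-plane to the unit disc. The pencil $(A',M')=\frac12(M+A,\ M-A)$ satisfies

$$A'-zM'=\frac{A-\lambda M}{1-\lambda}.$$

In case 1 it lies in $\mathcal P_n(s,s)\cup\mathcal P^0_n(s)$, and any eigenvalue in the disc is real. One of the shifts $\pm(1-2^{-j})$, $0\le j\le\log_2(1/s)$, then meets the condition of Corollary 6.2. Try them all and apply the test (2.2).

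For case 2, take a complex pencil $(A_0,M_0)$ from $\mathcal P_{n/2}(2s,2s)\cup\mathcal P^0_{n/2}(2s)$. Replace each of the two matrices $H$ of the pencil $\frac12(A_0-M_0,\ A_0+M_0)$ by its real form

$$\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{bmatrix}.$$

A fixed unitary similarity takes this to $\operatorname{diag}(H,\bar H)$, so the resulting real pencil satisfies the hypotheses. It is unstable exactly when $(A_0,M_0)$ has an eigenvalue in the disc. Each of its products can be formed from a bounded number of products with $A_0$, $M_0$ and their adjoints. Theorem 5.7 gives the bound. □
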